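# Equivalent Decision Trees Within a Factor of Two of the Smallest for Almost Every Neural Network Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller made of rectified linear units (ReLUs) and an argmax can be rewritten exactly as a decision tree with affine tests. Known size bounds depend on the architecture and do not say how small a tree a given controller admits. We determine this size within a factor of two, for every architecture and all parameters outside a set of measure zero. With two actions and a decision boundary of $F$ flat pieces, the smallest tree has between $F+1$ and $2F$ leaves. One pruning pass over the tree of Chang, Dahlin, Jain, and Nuzzo attains $2F$. With any number of actions, the optimum is within a factor of two of the sum of the optima over the activation regions that meet the boundary. If subtrees may be shared, an explicit construction is again within a factor of two. Finally, both ends of the two-action estimate are sharp. In particular, we construct controllers with two hidden layers, on four-dimensional polytopes, for which every tree needs $(2-\varepsilon)F$ leaves.

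## I. Introduction

Neural network (NN) controllers are difficult to inspect and to verify. When the network consists of ReLU layers followed by an argmax, its policy can be converted without loss into a decision tree, which can then be analyzed in its place. The value of this step depends on the size of the tree.

Chang, Dahlin, Jain, and Nuzzo [1] give such a transformation. It splits on hidden neurons, then on differences of output scores, and discards infeasible branches. For $d$ inputs, $k$ actions, and hidden widths $N^l$, they obtain at most $2^k\prod_l\sum_{j\le d}\binom{N^l}{j}$ nodes. This bound is the same for all controllers of one architecture. It leaves open whether the controller at hand has a much smaller tree, perhaps with tests unrelated to its neurons.

In this paper, we answer this question for *almost every individual controller*. The answer involves the number $F$ of *walls*, the flat pieces of the decision boundary. Our contributions are the following.

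- We prove that pruning the tree of [1] gives a tree within a factor of two of the smallest when $k\le3$, and within $2^{k-1}/(k-1)$ in general. Optimizing separately inside each activation region restores the factor two for every $k$ (Theorem 1). These factors do not depend on width, depth, or dimension.
- We show that the smallest decision diagram has between $F$ and $2F-1$ tests for every $k$, and give an explicit construction for the upper bound (Theorem 2).
- We construct two-action controllers whose smallest trees have exactly $F+1$ leaves, and others that need $(2-\varepsilon)F$ (Theorem 3).

Thus, for almost every controller with two or three actions, no exact transformation into a tree can halve the size reached by pruning.

## II. Related Work

*Exact transformations* of ReLU networks into trees appear in [1]–[5]. Schlüter et al. [5] remove redundant tests and merge equivalent nodes, obtaining structures that are minimal with respect to these reductions. To our knowledge, no earlier transformation has a constant-factor guarantee against all equivalent trees. For Boolean decision trees, such a guarantee cannot be achieved in polynomial time unless P = NP [6].

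*Binary space partitions* are the geometric counterpart of these trees. Our deletion step comes from that literature: Thibault and Naylor [7] remove a node that has a leaf child and carries no part of the boundary. What we add is its near-optimality for networks and the sharpness of the resulting bound. General polyhedra admit no linear bound, since $F$ facets in $\mathbb R^3$ can force $\Omega(F^2)$ leaves [8], [9].

*Boundary pieces* were proposed as a complexity measure for classifiers by Piwek et al. [10]. Our genericity lemma is close to the results of Hanin and Rolnick [11] on distinct gradients and of Grigsby and Lindsey [12] on transversality. It is also remarked in [5] that tests almost never coincide. We prove the version we need.

## III. Preliminaries

The state space $\mathcal X\subseteq\mathbb R^d$ is nonempty, open, and convex. The setting of [1] is $\mathcal X=\mathbb R^d$. The Appendix lists the main notation.

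### A. Neural Networks

Let $\mathcal N$ be a fully connected network with biases, activation $\alpha(t)=\max\{t,0\}$, and output scores $y_1,\dots,y_k$, where $k\ge2$. An action is *maximal* at $x$ if no score there exceeds its own. A *tie* is a state with at least two maximal actions. The policy $\pi(x)$ is the maximal action of smallest index.

**Definition 1** *(Regions).* The *pattern* of a state records which hidden neurons have positive pre-activation. A *region* is a nonempty set consisting of all states with one pattern. It is *mixed* if $\pi$ is not constant on it. The set of mixed regions is $\mathcal M$.

Fixing a pattern makes every pre-activation and score an affine function on $\mathbb R^d$. The corresponding region $R$ is cut out by the signs of these pre-activations, so it is convex. We write $y_a^R$ for its affine scores.

### B. Decision Trees

Each inner node of a tree tests an inequality $w^\top x+b\le0$ with $w\ne0$, and each leaf returns an action. These are the soft decision trees of [1], whose sigmoids are thresholded at $1/2$. The *domain* of a node is the convex set of states reaching it. A *decision diagram* is defined in the same way on a directed acyclic graph.

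**Definition 2** *(Representation).* A tree or diagram *represents* $\mathcal N$ on $Y\subseteq\mathcal X$ if it returns a maximal action at every point of $Y$. It is *equivalent* to $\mathcal N$ on $Y$ if it returns $\pi$. The least number of leaves of a representing tree is $\tau(Y)$.

Lower bounds on $\tau$ therefore hold for every tie-breaking rule. They also allow errors on null sets. To see this, let $Y$ be convex with nonempty interior, and let a tree be correct almost everywhere on $Y$. Bypass each test whose hyperplane misses the interior of its domain in $Y$. Every leaf domain then has nonempty interior, so by continuity the tree represents $\mathcal N$ on $Y$. We call such a tree *reduced*. Smallest trees are reduced.

### C. Generic Networks

**Definition 3** *(Walls).* Let $R$ be a region and let $y_a^R-y_b^R$ be nonconstant. The set of interior points of $R$ at which exactly $a$ and $b$ are maximal is, if nonempty, the *$\{a,b\}$-wall* of $R$. It is relatively open in the hyperplane $\{y_a^R=y_b^R\}$. Let $F_R$ count the walls of $R$, and let $F=\sum_RF_R$.

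**Definition 4** *(Generic Network).* A network is *generic* if the following hold.

- **(G1)** Whenever distinct actions $a,b$ are both maximal at a state in the closure of a region $R$, that region has an $\{a,b\}$-wall.
- **(G2)** Distinct walls lie in distinct hyperplanes.

**Lemma 1.** *For every architecture, the parameters of nongeneric networks have Lebesgue measure zero.*

*Proof.* For (G1), fix the weights, a pattern, and an action $a$. Consider the affine pre-activations of this pattern together with the differences $y_c-y_a$, $c\ne a$. The linear map from the biases to their constant terms is onto, since the terms can be prescribed layer by layer. A subfamily with dependent gradients has a common zero only if its constant terms satisfy the same dependence, which happens for a null set of biases. By Fubini's theorem, for almost all parameters, the functions vanishing at any one point have independent gradients.

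Now let $a,b$ be maximal at $x\in\overline R\cap\mathcal X$. By independence, a small displacement of $x$ gives the vanishing pre-activations the strict signs of $R$, keeps $y_b^R=y_a^R$, and makes the other vanishing differences negative. The new point lies on an $\{a,b\}$-wall.

For (G2), let two distinct walls have score differences $u^\top x+\beta$ and $u'^\top x+\beta'$, with $u,u'\ne0$. If their hyperplanes agree, then
$$\beta'u-\beta u'=0.\tag{1}$$
If the action pairs differ, some output bias occurs in $\beta$ but not in $\beta'$. With all other parameters fixed, (1) holds for at most one value of this bias.

If both differences are $y_a-y_b$, the patterns differ. The left side of (1) is affine in the bias of $a$, with slope $u-u'$, so it suffices to show that $u\ne u'$ for almost all weights. The entry $u_1$ is a signed sum of distinct monomials in the weights, one for each path from the first input through active neurons to $a$ or $b$. Since $u\ne0$, every hidden layer has an active neuron, so these paths visit exactly the active neurons. The same holds for $u'_1$. Hence $u_1-u_1'$ is a nonzero polynomial. ∎

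A region with a wall is mixed. Thus, by (G1), *the closure of an unmixed region contains no tie*.

Let $A_R$ be the set of actions maximal somewhere in $R$. The sets on which these actions are maximal are closed in $R$ and cover it, so their intersection graph is connected. By (G1), its edges are the walls of $R$. Therefore
$$F_R\ge|A_R|-1.\tag{2}$$

## IV. Near-Optimal Transformation from Neural Network to Decision Tree

Throughout this section $\mathcal N$ is generic. If $F=0$, there are no ties and one leaf suffices, so we assume $F\ge1$. We begin with the running example of [1].

**Example 1.** Let the scores be $(0.002,\ 0,\ \alpha(x_2+0.001))$. The tree of [1] tests $x_2\le-0.001$ and, if this holds, returns action 1. Otherwise it compares $x_2$ with $0.001$ and returns action 1 or 3. Both branches of the root are feasible, yet the root can be deleted. The subtree built for one region also gives the correct action on the other.

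### A. Pruning Procedure

Rule 1 of [1] splits on neurons, layer by layer, whenever both outcomes are feasible. It produces a *region tree*, whose leaf domains are the regions.

For each $R\in\mathcal M$, choose a *local tree* $T_R$ that represents $\mathcal N$ on $R$ and whose leaf domains all meet $R$. One choice is the *knockout tree*, which is Rule 2 of [1] with ties sent to the smaller index: while $\pi$ takes two values $a<b$ on the current domain, test $y_b^R-y_a^R\le0$. Both outcomes occur, and each eliminates an action. This tree is equivalent to $\mathcal N$ on $R$ and has at most $2^{|A_R|-1}$ leaves.

**Algorithm 1:** $\mathrm{Prune}(v)$, called at the root of the region tree.

1. If $v$ is a leaf with region $R$, return $T_R$ if $R$ is mixed, and $\bot$ otherwise.
2. Call $\mathrm{Prune}$ on both children of $v$.
3. If one result is $\bot$, return the other.
4. Otherwise, return the test of $v$ with the two results as its subtrees.

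The output joins the local trees with $|\mathcal M|-1$ tests. Let $E_R\supseteq R$ be the set of states it sends to $T_R$. The sets $E_R$ are convex and partition $\mathcal X$, so $E_R\setminus R$ is covered by unmixed regions.

**Lemma 2.** *Let $K\subseteq E_R$ be a convex set that meets $R$, and let $a$ be maximal throughout $K\cap R$. Then $a$ is the only maximal action at every point of $K\setminus R$.*

*Proof.* Take $x_0\in K\cap R$ and $x\in K\setminus R$. By convexity, the closure of $[x_0,x]\setminus R$ is a segment $[x_1,x]$. It is covered by closures of unmixed regions, so it contains no tie. Hence one action $a'$ is the only maximal action on a neighborhood of $[x_1,x]$. This neighborhood meets $[x_0,x]\cap R$, so $a'=a$. ∎

Apply Lemma 2 to each leaf domain. It follows that Algorithm 1 returns a tree representing $\mathcal N$ on $\mathcal X$. With knockout local trees, the output is equivalent to $\mathcal N$, including at ties.

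### B. Lower Bounds

The next two lemmas apply to trees with arbitrary affine tests.

**Lemma 3.** *In a tree or diagram representing $\mathcal N$ on $\mathcal X$, a dense subset of each wall reaches nodes that test the hyperplane of that wall.*

*Proof.* The points of the wall lying on no other tested hyperplane are dense in it. If such a point reached no test of the wall's hyperplane, a whole neighborhood would follow its path. But the unique maximal action differs on the two sides of the wall. ∎

**Lemma 4.** *Suppose a tree represents $\mathcal N$ on $R\in\mathcal M$, and $w$ of its nodes test hyperplanes of walls of $R$. Then $\tau(R)\le2w$.*

*Proof.* Call such nodes *wall nodes*. Among trees that are correct almost everywhere on $R$ and have at most $w$ wall nodes, choose a smallest. It is reduced, so it represents $\mathcal N$ on $R$. It is not a single leaf, because $R$ has a wall.

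Suppose that a node $v$ with hyperplane $H$ is not a wall node and has a leaf child labeled $a$. Replace $v$ by its other child. By minimality, the new tree errs on a set of positive measure. So some leaf labeled $b\ne a$ has gained an open set from the removed leaf.

The enlarged domain of this leaf is convex and has interior points on both sides of $H$. It therefore contains a ball in $R$ centered on $H$, with $a$ maximal on one half and $b$ on the other. Both actions are maximal on an open piece of $H$. By (G1), $R$ has an $\{a,b\}$-wall, and its hyperplane must be $H$. This is a contradiction.

Every leaf is thus a child of a wall node, so there are at most $2w$ leaves. ∎

### C. Transformation Complexity

We can now state the main result.

**Theorem 1.** *Every generic network with $F\ge1$ satisfies $\tau(\mathcal X)\ge F+1$ and*
$$1+\frac12\sum_{R\in\mathcal M}\tau(R)\ \le\ \tau(\mathcal X)\ \le\ \sum_{R\in\mathcal M}\tau(R).\tag{3}$$
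*With smallest local trees, Algorithm 1 returns a representing tree with fewer than $2\tau(\mathcal X)$ leaves. With knockout local trees, it returns an equivalent tree with at most $\frac{2^{k-1}}{k-1}F$ leaves. In particular, for $k\le3$,*
$$F+1\le\tau(\mathcal X)\le2F.\tag{4}$$

*Proof.* Take a smallest tree on $\mathcal X$, and let $w_R$ count its nodes that test hyperplanes of walls of $R$. By (G2), no node is counted for two regions, so $\sum_Rw_R\le\tau(\mathcal X)-1$. Lemma 3 and (G2) give $w_R\ge F_R$, and Lemma 4 gives $w_R\ge\tau(R)/2$ for mixed $R$. This proves both lower bounds.

The leaves returned by Algorithm 1 are those of the local trees. Smallest local trees give the upper bound in (3), and hence the factor two. For knockout trees, use (2) and the fact that $2^j/j$ is nondecreasing on the positive integers:
$$2^{|A_R|-1}\le\frac{2^{k-1}}{k-1}\,(|A_R|-1)\le\frac{2^{k-1}}{k-1}\,F_R .$$
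Summing over $R\in\mathcal M$ completes the proof. ∎

For the action sets used in [1], pruning alone guarantees a factor of two for CartPole and MountainCar, and four for CarRacing. It takes one traversal of the unpruned tree and no further linear programs.

For fixed $d$ and $k$, rational parameters, and a rational polyhedral $\mathcal X$, smallest local trees can also be found in polynomial time. They have at most $2^{k-1}$ leaves, so there are boundedly many labeled shapes. The valid coefficients for each shape are described by a first-order formula over the reals with boundedly many variables and bounded degree. Such a formula can be decided, and a real algebraic solution found, in polynomial time [13].

If subtrees may be shared, no such search is needed.

**Theorem 2.** *For a generic network with $F\ge1$, every representing diagram has at least $F$ tests. Given the region tree and the walls, an equivalent diagram with at most $2F-1$ tests can be built in polynomial time, for all $d$ and $k$.*

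*Proof.* The lower bound follows from Lemma 3 and (G2).

Fix $R\in\mathcal M$. Call two actions *neighbors* if they share a wall of $R$. Say that $a$ *beats* $b$ if $y_a^R>y_b^R$, or if these scores are equal and $a<b$. For $a\in A_R$, let $K_a$ be the convex set of points of $E_R$ where $a$ beats all its neighbors. These sets cover $E_R$, because at each point some member of $A_R$ beats all the others.

We claim that $\pi=a$ on $K_a$. First let $x\in K_a\cap R$. Choose $x_0\in R$ where $a$ is maximal, and let $x_1$ be the last point of $[x_0,x]$ where it is maximal. If $x_1\ne x$, some action is maximal at $x_1$ and exceeds $a$ just beyond $x_1$, hence also at $x$. By (G1) it is a neighbor, a contradiction. Thus $a$ is maximal at $x$. Any other maximal action at $x$ is a neighbor and so has larger index, giving $\pi(x)=a$. Since $a$ has a wall in $R$, the set $K_a$ meets $R$, and Lemma 2 extends the claim to $K_a\setminus R$.

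The local diagram tries the actions of $A_R$ in turn. It compares the current action with each neighbor, moves to the next action at the first failure, and returns the current action if no comparison fails. The last action needs no tests, so at most $2F_R-1$ tests are used. Algorithm 1 joins these diagrams, for a total of at most
$$|\mathcal M|-1+\sum_{R\in\mathcal M}(2F_R-1)=2F-1 .\qquad ∎$$

The argument of Lemma 3 applies to any function of finitely many affine tests. Hence tree ensembles, and quantifier-free verification encodings over linear inequalities in the state, also need $F$ distinct tests.

## V. Case Studies

We now show that both ends of (4) are sharp. All networks here have two actions, and we write $f=y_1-y_2$. Genericity cannot be dropped from the lower bound: $f=x_1+\sum_{i=2}^d(\alpha(x_i)-\alpha(-x_i))$ has $2^{d-1}$ walls but needs only two leaves.

### A. One Leaf per Wall

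Let $\mathcal X=\mathbb R^d$, put $x_0=-(x_1+\dots+x_d)$, and let $Z$ be the polytope $\{\sum_{i=0}^d\alpha(x_i)\le1\}$. Choose affine functions $g_i$ that are negative on $Z$, and set
$$f=\sum_{i=0}^d\alpha(x_i)+\sum_{i=d+1}^{n-1}\alpha(g_i)-1 .$$
The ties form $\partial Z$, with one wall for each nonempty proper subset of $\{0,\dots,d\}$.

After a small generic perturbation, $f$ is still convex, and $\{f\le0\}$ is a polytope with the same $F=2^{d+1}-2$ facets. Testing them in sequence gives $\tau(\mathcal X)=F+1$. Algorithm 1 returns $2F$ leaves, so its factor of two is approached as $d$ grows. The unpruned tree has at least $\sum_{j\le d}\binom nj$ leaves for almost every perturbation, so its ratio to the optimum is unbounded in $n$.

### B. Two Leaves per Wall

The second construction has many long, thin walls, each with another tie just behind its end. A tree must test the hyperplane of such a wall twice or spend a further node on that tie. We color the walls so that only walls of one color can share this node, and we interleave the colors so that sharing is rare.

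A hyperplane *separates* two sets if they lie in opposite closed half-spaces. It *crosses* a set that meets both open half-spaces. Fix integers $S,m\ge2$, let $n=mS$, and give each $j\in\{1,\dots,n\}$ the color $c(j)\in\{1,\dots,S\}$ congruent to $j$ modulo $S$.

**Lemma 5.** *There are a bounded open convex polytope $\mathcal X\subset\mathbb R^4$ and a generic network of widths $(4,n+2,4S,2)$ with $F\le n+16^S$ and the following features. It has walls $e_j\subseteq\{\ell_j=0\}$, with $\ell_j$ affine, and states $q_j$ in every neighborhood of which $f$ takes both signs, for $1\le j\le n$, such that:*

- **(A)** *The sets $\mathcal X\cap\{\ell_j\le0\}$ are pairwise disjoint, and $\ell_j(q_j)<0$.*
- **(B)** *If $i\ne j$ and a hyperplane separates $e_i$ from $q_i$, separates $e_j$ from $q_j$, and does not cross $e_l$, then $c(i)=c(j)=c(l)$.*
- **(C)** *If $i<j<i'<j'$ and $c(i)=c(i')\ne c(j)=c(j')$, no hyperplane separates $e_i\cup e_{i'}$ from $e_j\cup e_{j'}$.*

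*Proof.* We fix the geometry, realize it by a network, and then perturb the network.

*1) Geometry.* Write states as $(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$. For each color $c$, put
$$t_c=\frac c{S+1},\qquad r_c=(t_c,\,1+t_c^2),\qquad b_c(\xi)=1-t_c^2+2t_c\xi_1-\xi_2 .$$
Then $b_c(0)>0$ and $b_c(r_{c'})=-(t_c-t_{c'})^2$, and the vectors $r_c$ are pairwise independent. Choose a closed disc $Q_c$ centered at $r_c$ on which $b_{c'}<\min\{b_c,0\}$ for all $c'\ne c$, and on which no difference $b_{i+1}-b_i$ vanishes.

Let $z_j=(j,j^2)$, and let $P$ be the convex hull of the segments
$$\sigma_j=\{(t\,r_{c(j)},\,z_j):-1\le t\le2\}.$$
It is four-dimensional. The function $p_j=\eta_2-2j\eta_1+j^2$ equals $(i-j)^2$ on $\sigma_i$. So it is nonnegative on $P$ and vanishes there exactly on $\sigma_j$. For $\delta>0$, define
$$\ell_j^0=p_j-\delta,\qquad C_j=P\cap\{p_j\le2\delta\},\qquad e_j^0=\operatorname{int}P\cap\{\ell_j^0=0,\ b_{c(j)}>0\}.$$
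As $\delta\to0$, both $C_j$ and $\operatorname{int}P\cap\{\ell_j^0=0\}$ converge to $\sigma_j$ in Hausdorff distance. We may therefore fix $\delta$ so that:

1. The $C_j$ are disjoint. For $(\xi,\eta)\in C_j$, the line $\xi+\mathbb Rr_{c(j)}$ meets $\{b_{c(j)}=0\}$ in the interior of $Q_{c(j)}$.
2. Some point $o_j\in\operatorname{int}P$ satisfies $\ell_j^0=b_{c(j)}=0$.
3. For $c\ne c(j)$, the function $b_c$ takes both signs on $e_j^0$.
4. For indices as in (C), no nonzero affine function is nonnegative on $e_i^0\cup e_{i'}^0$ and nonpositive on $e_j^0\cup e_{j'}^0$.

Item 3 uses $b_c(0)>0>b_c(r_{c(j)})$. For item 4, the chords $[z_i,z_{i'}]$ and $[z_j,z_{j'}]$ cross at a point $z^*$. The rectangles
$$\{t\,r_{c(i)}:|t|\le\tfrac12\}\times[z_i,z_{i'}],\qquad\{t\,r_{c(j)}:|t|\le\tfrac12\}\times[z_j,z_{j'}]$$
share the relative interior point $(0,z^*)$ and affinely span $\mathbb R^4$. An affine function with opposite weak signs on them vanishes on both, so it is zero. If item 4 failed for arbitrarily small $\delta$, a limit of normalized functions would contradict this.

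*2) Network.* Fix $\kappa$ with $\kappa\delta>\max_c\max_P|b_c|$, and put $h_j=b_{c(j)}-\kappa\ell_j^0$. Then $h_j<0$ on $P\setminus C_j$. For small $\theta>0$, let
$$\mathcal X=\operatorname{int}P\cap\bigcap_j\{\kappa\ell_j^0>-\theta\},\qquad\Lambda(t)=4\big[\alpha(t+3\theta)-2\alpha(t+2\theta)+\alpha(t+\theta)\big].$$
The function $\Lambda$ is nonnegative and vanishes outside $(-3\theta,-\theta)$. Define
$$\xi'=\xi+\sum_j\frac{\alpha(h_j)}{b_{c(j)}(0)}\,r_{c(j)},\qquad f=\max_cb_c(\xi')+\sum_c\Lambda(b_c(\xi')).$$
The differences $b_{c+1}-b_c$ turn positive at increasing values of $\xi_1$, so $\max_cb_c=b_1+\sum_{c<S}\alpha(b_{c+1}-b_c)$. Thus $f$ has the stated architecture, with neurons that are active throughout $P$ carrying $\xi$ through the first hidden layer and $b_1(\xi')$ through the second. Take $\theta$ so small that $b_{c'}<-3\theta$ on $Q_c$ for $c'\ne c$. Then
$$f=b_c(\xi')+\Lambda(b_c(\xi'))\qquad\text{whenever }\xi'\in Q_c.\tag{5}$$

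Consider a point of $\overline{\mathcal X}$ with $h_j\ge0$, and let $c=c(j)$. All other $h_i$ are negative there, so $\xi'\in\xi+\mathbb Rr_c$ and
$$b_c(\xi')=b_c(\xi)-h_j=\kappa\ell_j^0\ge-\theta .$$
If $\ell_j^0>0$, then $f>0$. Otherwise, for small $\theta$, item 1 and compactness give $\xi'\in Q_c$, and (5) gives $f=\kappa\ell_j^0$. Hence $f=0$ exactly when $\ell_j^0=0$. At such a zero, every pre-activation except possibly $h_j$ is nonzero, with a sign determined by $j$. In particular, $e_j^0$ is a wall, and $f=\kappa\ell_j^0$ near each of its points.

Choose $q_j^0\in\mathcal X$ with $\kappa\ell_j^0=-\theta/2$ and $b_{c(j)}=-4\theta/3$, in such a way that $q_j^0\to o_j$ as $\theta\to0$. Near $q_j^0$ all $h_i$ are negative. So (5) gives $f=-3b_{c(j)}-4\theta$, which changes sign at $q_j^0$.

*3) Perturbation.* For each $\theta$, use Lemma 1 to choose a nearby generic network. If it is near enough, it has walls $e_j$ that come within $\theta$ of every point of $e_j^0$. Their defining functions $\ell_j$ are close enough to $\ell_j^0$ that $P\cap\{\ell_j\le0\}\subseteq C_j$. It also has sign changes $q_j$ within $\theta$ of $q_j^0$, with $\ell_j(q_j)<0$. This gives (A).

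By compactness, its ties are close to zeros of the unperturbed $f$ in $\overline{\mathcal X}$. So for each $j$, only one pattern with neuron $h_j$ active occurs at a tie. At most $2^{4S}$ patterns have all $h_j$ inactive. Each region has at most one wall, so $F\le n+16^S$.

For small $\theta$, property (C) follows from item 4 by taking limits of normalized affine functions.

Suppose (B) fails for fixed $i,j,l$ along a sequence $\theta\to0$. In the limit we obtain a nonzero affine function $\phi$ that vanishes at $o_i$ and $o_j$ and has constant weak sign on each of $e_i^0,e_j^0,e_l^0$. Near $o_j$, the set $e_j^0$ is the half-hyperplane $\{\ell_j^0=0,\ b_{c(j)}>0\}$. Hence $\phi$ is a linear combination of $\ell_j^0$ and $b_{c(j)}$, and likewise of $\ell_i^0$ and $b_{c(i)}$. The $\eta$-gradients of $\ell_i^0$ and $\ell_j^0$ are independent, so $\phi$ is a nonzero multiple of both $b_{c(i)}$ and $b_{c(j)}$. Thus $c(i)=c(j)$, and item 3 gives $c(l)=c(j)$. This is a contradiction, so (B) holds for small $\theta$. ∎

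**Theorem 3.** *For every $\varepsilon>0$ there is a generic two-action network with two hidden layers, on a bounded open convex polytope $\mathcal X\subset\mathbb R^4$, with $\tau(\mathcal X)\ge(2-\varepsilon)F$ and $F$ arbitrarily large.*

*Proof.* Take a smallest tree for the network of Lemma 5. Call a node *marked* if it tests one of the hyperplanes $\{\ell_j=0\}$. Let $U$ be the set of indices $j$ whose hyperplane is tested at exactly one node $v_j$. By Lemma 3, there are at least $2n-|U|$ marked nodes, and for $j\in U$ the wall $e_j$ lies in the closure of the domain of $v_j$. We show that at least $|U|-m$ inner nodes are unmarked.

*1) An unmarked node for each $j\in U$.* If the hyperplane of some proper ancestor of $v_j$ separates $e_j$ from $q_j$, let $u_j$ be such an ancestor. It is unmarked, because $\{\ell_j=0\}$ is tested only at $v_j$ and, by (A), every other $\ell_i$ is positive on $e_j\cup\{q_j\}$.

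Otherwise, $q_j$ is interior to the domain of the child of $v_j$ on the side $\ell_j<0$. Let $u_j$ be this child. It is not a leaf, since $f$ changes sign at $q_j$. It is unmarked by (A), since the tree is reduced.

*2) Shared nodes.* Call a node *shared* if it equals $u_i=u_j$ for some $i\ne j$. A node chosen in the second way has its domain inside $\{\ell_j\le0\}$, so by (A) it is not shared. A shared node therefore separates $e_i$ from $q_i$ and $e_j$ from $q_j$. It does not cross any $e_l$ for which $l\in U$ and $v_l$ lies below it. By (B), all these indices $l$ have one color.

For each topmost shared node, let these indices form a *block*. Make every remaining index of $U$ a block by itself. The blocks partition $U$, and each has its own unmarked inner node.

Two blocks *interlace* if there are $i<j<i'<j'$ with $i,i'$ in one and $j,j'$ in the other. The walls of two nonsingleton blocks are separated by the test at the lowest common ancestor of their nodes. By (C), blocks of different colors do not interlace.

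*3) Counting blocks.* Merge interlacing blocks until none remain. Merging creates no interlacing between colors: two interlacing blocks that do not interlace a third lie in the same cyclic gap of the third. The final blocks are thus of one color each, and there are no more of them than before.

Join consecutive elements of each final block by an interval $[i,i']$. These intervals have distinct left endpoints, their lengths are multiples of $S$, and any two are nested or have disjoint interiors. Assign to each interval the part not covered by smaller intervals inside it. The length of this part is a multiple of $S$, and it is positive because the part contains $(i,i+1)$.

The parts do not overlap and lie in $[1,n]$, so there are fewer than $n/S=m$ intervals. The number of final blocks is $|U|$ minus the number of intervals, which is at least $|U|-m$.

The tree therefore has at least $2n-m$ inner nodes, and
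$$\frac{\tau(\mathcal X)}F\ge\frac{(2S-1)m}{Sm+16^S}.$$
Choose $S>1/\varepsilon$ and let $m$ grow. ∎

## VI. Conclusion

For almost every ReLU–argmax controller, we determined the size of the smallest tree and the smallest diagram within a factor of two. With two or three actions, pruning the tree of [1] achieves this factor, and neither end of $F+1\le\tau(\mathcal X)\le2F$ can be improved by a constant factor. The upper end is approached on specially chosen polytopes. We have not determined its best constant when $\mathcal X=\mathbb R^d$ or when there is one hidden layer. Our guarantees concern size, and corresponding guarantees for depth or verification time remain open.

## Appendix: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ d,\ k$ | State space, its dimension, number of actions |
| $\pi,\ y_a^R$ | Policy, affine score of action $a$ on region $R$ |
| $\mathcal M,\ A_R$ | Mixed regions, actions maximal somewhere in $R$ |
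| $F,\ F_R$ | Number of walls in total and in $R$ |
| $\tau(Y)$ | Fewest leaves of a tree representing $\mathcal N$ on $Y$ |
| $T_R,\ E_R$ | Local tree of $R$, states sent to it after pruning |
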